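\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CQ{\mathcal{Q}}
\def\bR{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\ES{\mathrm{ES}}

\begin{document}
\title{Regularizing data-robust expectations -- a comparison approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-robust assessments of an unbounded risk are often infinite. Cohen
\cite{Cohen2017} resolves this by discarding models of low likelihood, and his
main theorem gives conditions under which the optimal model lies well inside
the region that remains. We give a short proof of this theorem, by comparing
the optimal model with the maximum likelihood estimate. The proof makes no use
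of the original conditions on second and third derivatives, and applies to
every finite power of the penalty. As a consequence, the expected shortfall of
a Pareto distribution is regularizable over a wider range of tail
probabilities.
\end{abstract}

\section{Introduction}

A finite sample rarely excludes a model outright; it only makes some models
less plausible than others. A cautious agent may therefore wish to consider
every model, discounting the risk it predicts according to how poorly it
explains the data. Valuations which take such a penalized worst case are
familiar from the theory of convex risk measures, see F\"ollmer and Schied
\cite{FS}. Taking the penalty from the likelihood gives the data-robust (DR)
expectation of Cohen \cite{Cohen2016}.

When losses are unbounded, an implausible model can predict a risk so large
that the penalty fails to offset it. In \cite{Cohen2017}, Cohen responds by
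admitting only those models whose log-likelihood is within $N^\delta$ of the
maximum, where $N$ is the sample size. One then needs to know that the answer
is not dictated by this cut-off. The main result of that paper,
\cite[Theorem 1]{Cohen2017}, provides this assurance, and underlies its
conclusions on heavy tails. It is proved by tracking the position of the
optimizer: one finds a local maximum, expands the first-order condition with a
third-derivative remainder, inverts the Hessian, and expands the penalty at the
resulting point. A quadratic lower bound on the penalty is imported from
\cite{Cohen2016}.

In this paper we shall bound the penalty directly. An optimal model does at
least as well as the maximum likelihood estimate (MLE), so its penalty cannot
exceed the additional risk it predicts. The admissible region is small, so this
additional risk is small too. Together with the lower bound on the penalty,
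which we prove in full, this gives the theorem.

We begin by recalling the DR-expectation and fixing notation. Next we describe
the truncation, prove the theorem, and observe that the same argument handles
powers of the penalty. We close with an application to Pareto tails. The lower
bound on the penalty is established in the Appendix.

\begin{remark}
The ingredients of our argument are classical. Comparing an optimizer with a
reference point is the `basic inequality' of M-estimation, see van de Geer
\cite{vdG}. Combined with quadratic growth, it is the standard way to bound the
displacement of a minimizer under a Lipschitz perturbation, as in Bonnans and
Shapiro \cite[Proposition 4.32]{BS}; for linear perturbations see also
Wachsmuth \cite[Proposition 2.2]{Wachsmuth} and, by another method, Spokoiny
\cite[Theorem 3.2]{Spokoiny}. Cohen himself makes this comparison, as a first
step in locating the optimizer. Our observation is that, read as a bound on the
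penalty, it already finishes the proof, so no expansion of the optimizer and no
upper Taylor estimate of the penalty are needed. In the Appendix, we pass from
a local bound to a global one by convexity along rays, as in Hjort and Pollard
\cite[Lemma 2]{HP}. None of these results is assumed below.
\end{remark}

\section{DR-expectations}

Let $\bx_N=(X_1,\dots,X_N)$ be our observations, and let
$\CQ=\{Q_\theta\}_{\theta\in\Theta}$, with $\Theta\subseteq\bR^d$, be the
models under consideration. Writing $\ell(\bx_N;\theta)$ for the
log-likelihood, the divergence of a model is
\[\alpha_{\CQ|\bx_N}(\theta)
 =\sup_{\theta'\in\Theta}\ell(\bx_N;\theta')-\ell(\bx_N;\theta).\]
This is nonnegative, and vanishes at the MLE $\hat\theta_N$. Let $R_N(\theta)$
denote the risk assigned to a position by the model $Q_\theta$, for example its
expected loss or its expected shortfall. The following definition is from
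\cite{Cohen2016, Cohen2017}.

\begin{definition}
Given $k>0$ and $\gamma\in[1,\infty)$, the DR-risk assessment associated with
$R_N$ is
\begin{equation}\label{eq:DR}
\sup_{\theta\in\Theta}\Big\{R_N(\theta)
 -\Big(\frac1k\alpha_{\CQ|\bx_N}(\theta)\Big)^\gamma\Big\}.
\end{equation}
When $R_N$ is an expected value, it is called the DR-expectation.
\end{definition}

It is convenient to centre everything at the MLE. For $\psi$ with
$\hat\theta_N+\psi\in\Theta$, we write
\[a_N(\psi)=\alpha_{\CQ|\bx_N}(\hat\theta_N+\psi),\]
so $a_N(0)=0$. We write $B_r$ for the closed ball of radius $r$ about the
origin of $\bR^d$.

As in \cite{Cohen2017}, the symbols $o_P$ and $O_P$ refer to the outer measure
associated with $P\in\CQ$, so no measurable selections are required. Likewise,
a statement holds `with $P$-probability approaching $1$' if the set on which it
fails has outer probability tending to zero as $N\to\infty$. Quantities left
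undefined on such a set may be given arbitrary values there.

\section{Regularization from data}

We first recall why \eqref{eq:DR} needs to be modified.

\begin{example}\label{ex:Pareto}
Suppose the observations are iid with density $\theta x^{-1-\theta}$ on $x>1$,
where $\theta>1$, and let $R_N(\theta)=\theta/(\theta-1)$ be the mean. As
$\theta\downarrow1$, the mean tends to infinity while the log-likelihood has a
finite limit. Hence \eqref{eq:DR} is infinite, however large the sample.
\end{example}

The remedy proposed in \cite{Cohen2017} is the following.

\begin{definition}
The $\delta$-truncation of \eqref{eq:DR} is obtained by restricting the
supremum to those $\theta$ with $\alpha_{\CQ|\bx_N}(\theta)\le N^\delta$. It is
regular if this supremum is finite and is attained at a point with
$\alpha_{\CQ|\bx_N}(\theta)<N^\delta$. The assessment is regularizable if there
is a $\delta>0$ such that, for every $P\in\CQ$, the $\delta$-truncation is
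regular with $P$-probability approaching $1$.
\end{definition}

The models considered in \cite{Cohen2017} are of the following type.

\begin{assumption}\label{assn:exp}
\leavevmode
\begin{enumerate}[(i)]
\item The set $\Theta$ is open and, under $Q_\theta$, the observations are iid
with density $h(x)\exp\{\langle\theta,T(x)\rangle-A(\theta)\}$ relative to a
fixed measure $\nu$.
\item The Hessian $\partial^2A(\theta)$ is positive definite for all
$\theta\in\Theta$.
\item For each $P\in\CQ$, with parameter $\theta_P$, the MLE exists with
$P$-probability approaching $1$, and $\hat\theta_N\to_P\theta_P$.
\end{enumerate}
\end{assumption}

We shall use only one consequence of this assumption.

\begin{definition}\label{def:growth}
The divergence has quadratic growth if, for every $P\in\CQ$, there are
constants $c,r>0$ such that, with $P$-probability approaching $1$, the function
$a_N$ is defined and continuous on $B_r$, and
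\begin{equation}\label{eq:growth}
a_N(\psi)\ge cN\,(\|\psi\|\wedge r)^2
\qquad\text{whenever }\hat\theta_N+\psi\in\Theta.
\end{equation}
\end{definition}

Clearly, this property is preserved if $r$ is decreased. The next lemma is a
form of \cite[Lemma 1]{Cohen2017}.

\begin{lemma}\label{lem:growth}
Under Assumption \ref{assn:exp}, the divergence has quadratic growth.
\end{lemma}
\begin{proof}
This is Taylor's theorem and convexity; the details are in the Appendix.
\end{proof}

We can now prove the main theorem. In applications, $g_N$ is the additional
risk, $g_N(\psi)=R_N(\hat\theta_N+\psi)-R_N(\hat\theta_N)$.

\begin{theorem}\label{thm:main}
Suppose the divergence has quadratic growth. Let $\epsilon\in(0,1/2]$, put
$\delta=1-2\epsilon$, and, for random functions $g_N$, define
\[f_N(\psi)=g_N(\psi)-\frac1k a_N(\psi),\qquad
K_N=\{\psi:a_N(\psi)\le N^\delta\}.\]
Assume that for every $P\in\CQ$ there are a ball $B$ of fixed radius about the
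origin and nonnegative variables $L_N=o_P(N^{1-\epsilon})$ such that, with
$P$-probability approaching $1$,
\begin{enumerate}[(i)]
\item $g_N$ is continuous on $B$ and $g_N(0)=0$,
\item $g_N(\psi)\le L_N\|\psi\|$ for all $\psi\in B$.
\end{enumerate}
Then there are points $\psi_N^*$, not depending on $P$, such that for every
$P\in\CQ$ the point $\psi_N^*$ maximizes $f_N$ on $K_N$ with $P$-probability
approaching $1$, and
\[a_N(\psi_N^*)=o_P(N^\delta).\]
\end{theorem}

\begin{proof}
Let $\psi_N^*$ be any maximizer of $f_N$ on $K_N$ if there is one, and zero
otherwise. Fix $P$, and take $c,r$ as in Definition \ref{def:growth}, with
$B_r\subseteq B$. We work on the event where the properties in that definition,
(i) and (ii) all hold, which has $P$-probability approaching $1$.

As $\delta<1$, we have $N^\delta<cNr^2$ for large $N$. By \eqref{eq:growth},
every $\psi\in K_N$ then satisfies $\|\psi\|<r$, and hence
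\[\|\psi\|\le\sqrt{N^\delta/(cN)}=c^{-1/2}N^{-\epsilon}.\]
Thus $K_N$ is a closed subset of $B_r$ containing zero, and the continuous
function $f_N$ attains its maximum on it. Since $f_N(\psi_N^*)\ge f_N(0)=0$,
\begin{equation}\label{eq:compare}
\frac1k a_N(\psi_N^*)\le g_N(\psi_N^*)\le L_N\|\psi_N^*\|
\le c^{-1/2}L_NN^{-\epsilon}=o_P(N^{1-2\epsilon}).
\end{equation}
This is the required estimate.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{Cohen2017}. The conclusion
there is the same, and $g_N$ is assumed to be $C^3$ with $g_N(0)=0$ and
\[\sup_B\|g_N'\|=o_P(N^{1-\epsilon}),\qquad \|g_N''(0)\|=o_P(N),\qquad
\sup_B\|g_N'''\|=O_P(N).\]
By the mean value inequality, the first of these bounds gives (ii) with
$L_N=\sup_B\|g_N'\|$. The other two are not needed.

The divergence is there required to come from a setting in which
\cite[Lemma 1]{Cohen2017} applies. Under the hypotheses of that lemma, which
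include Assumption \ref{assn:exp}, quadratic growth is given by Lemma
\ref{lem:growth}. One may instead take as given the conclusion of that lemma,
namely $a_N(\psi)\ge (N/C)\|\psi\|(1\wedge\|\psi\|)$ with $P$-probability
approaching $1$. This implies \eqref{eq:growth} with $c=1/C$ and any $r\le1$.
The remaining requirement of Definition \ref{def:growth}, that $a_N$ be defined
and continuous on a fixed ball, is implicit in \cite{Cohen2017}, where $a_N$ is
treated as a $C^3$ function on such a ball.
\end{remark}

In \cite{Cohen2017}, exponents $\gamma>1$ are handled separately, and only for
$\epsilon=1/2$. As we have not differentiated the objective, they need no new
argument here.

\begin{corollary}\label{cor:gamma}
For any $\gamma\in[1,\infty)$, Theorem \ref{thm:main} remains true for
$f_N=g_N-(a_N/k)^\gamma$, and it suffices that
$L_N=o_P(N^{\gamma\delta+\epsilon})$. In particular, under quadratic growth,
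the DR-risk assessment is regularizable if the additional risk satisfies (i)
and (ii) with $L_N=O_P(N^{\gamma-\eta})$, for some $\eta>0$ not depending on
$P$.
\end{corollary}
\begin{proof}
The only change to the proof is that \eqref{eq:compare} becomes
\[\big(a_N(\psi_N^*)/k\big)^\gamma\le c^{-1/2}L_NN^{-\epsilon}
=o_P(N^{\gamma\delta}).\]
For the last statement, note that
$\gamma\delta+\epsilon=\gamma-(2\gamma-1)\epsilon$ exceeds $\gamma-\eta$ for
sufficiently small $\epsilon\in(0,1/2)$. For such $\epsilon$ we have $\delta>0$
and $a_N(\psi_N^*)<N^\delta$ with $P$-probability approaching $1$.
\end{proof}

The rate required of $L_N$ cannot be relaxed.

\begin{example}
For normal observations with unknown mean and unit variance,
$a_N(\psi)=N\psi^2/2$. Take $g_N(\psi)=N^{\gamma\delta+\epsilon}\psi$ and
substitute $\psi=N^{-\epsilon}u$. The problem is then to maximize
\[N^{\gamma\delta}\Big(u-\Big(\frac{u^2}{2k}\Big)^\gamma\Big)
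\qquad\text{subject to }u^2\le2.\]
The maximizer $u^*$ is positive and does not depend on $N$, so
$a_N(\psi_N^*)=\frac12(u^*)^2N^\delta$. Hence, in Theorem \ref{thm:main} and
Corollary \ref{cor:gamma}, the $o_P$ bound on $L_N$ cannot be replaced by the
corresponding $O_P$ bound.
\end{example}

\section{Heavy tails}

We return to the Pareto family of Example \ref{ex:Pareto}, with
$\Theta=(1,\infty)$. This satisfies Assumption \ref{assn:exp}, with $h(x)=1/x$,
$T(x)=-\log x$ and $A(\theta)=-\log\theta$. Indeed, $A''(\theta)=\theta^{-2}>0$,
and the statistic $N/\sum_i\log X_i$ is the MLE whenever it exceeds $1$, and
converges to $\theta_P>1$ by the law of large numbers. The expected shortfall
with tail probability $\beta\in(0,1)$ is
\[\ES_\beta(\theta)=\frac{\theta}{\theta-1}\,\beta^{-1/\theta}.\]
In \cite[Section 4.1]{Cohen2017}, the choice $R_N=\ES_{\beta_N}$ is shown to be
regularizable when $1/\beta_N=o(N^{1-\eta})$ if $\gamma=1$, and when
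$1/\beta_N=o(N^{1/2-\eta})$ for general $\gamma<\infty$. A single derivative
now recovers the first condition and improves the second.

\begin{theorem}
For the Pareto family with $\theta>1$, and any $\gamma\in[1,\infty)$, the
DR-expected shortfall is regularizable provided
$1/\beta_N=O(N^{\gamma-\eta})$ for some $\eta>0$.
\end{theorem}
\begin{proof}
Fix $P$, and choose $r>0$ with $\theta_P-2r>1$. For $|\theta-\theta_P|\le2r$,
\[|\ES_\beta'(\theta)|=\beta^{-1/\theta}
\Big(\frac{\log(1/\beta)}{\theta(\theta-1)}+\frac1{(\theta-1)^2}\Big)
\le\frac M\beta,\]
where $M$ depends on neither $\theta$ nor $\beta\in(0,1)$, because
$1-1/\theta$ is bounded below by a positive constant. On the event
$|\hat\theta_N-\theta_P|\le r$, the additional risk therefore satisfies (i) and
(ii) on $B_r$ with $L_N=M/\beta_N$. Now apply Lemma \ref{lem:growth} and
Corollary \ref{cor:gamma}.
\end{proof}

\begin{remark}
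Regularizability means only that the cut-off does not bind. A steeper penalty
makes this easier to achieve, but does not make an estimate far into the tail
any more accurate.
\end{remark}

\section*{Appendix}

It remains to verify that exponential families have quadratic growth.

\begin{proof}[Proof of Lemma \ref{lem:growth}]
As the densities integrate to one,
$A(\theta)=\log\int h\,e^{\langle\theta,T\rangle}d\nu$ on $\Theta$. By
H\"older's inequality, this formula defines a convex function
$\bR^d\to(-\infty,\infty]$, so we need not assume that $\Theta$ is convex. It
is smooth on the open set $\Theta$, by differentiation under the integral. With
$\bar T=N^{-1}\sum_iT(X_i)$, we have
\[a_N(\psi)=N\big(A(\hat\theta_N+\psi)-A(\hat\theta_N)
-\langle\psi,\bar T\rangle\big),\]
which likewise extends to a convex function on $\bR^d$.

Fix $P$, and choose $r>0$ with $\theta_P+B_{2r}\subseteq\Theta$. By compactness
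and positive definiteness, there is a $c>0$ such that all eigenvalues of
$\partial^2A$ are at least $2c$ on this ball. With $P$-probability approaching
$1$ we have $\|\hat\theta_N-\theta_P\|\le r$. In that case $a_N$ is smooth on
$B_r$, and its value and gradient vanish at its minimizer $\psi=0$. Taylor's
theorem gives
\[a_N(\psi)\ge cN\|\psi\|^2\qquad\text{for }\|\psi\|\le r.\]
A convex function minimized at zero is nondecreasing along each ray from zero,
so
\[a_N(\psi)\ge a_N\big(r\psi/\|\psi\|\big)\ge cNr^2
\qquad\text{for }\|\psi\|>r.\]
These two bounds are \eqref{eq:growth}.
\end{proof}

\end{document}
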